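# Sharp Approximation Rates for Neural Networks with Bounded Output Weights: The Advantage of Rough Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Makovoz (1996) showed that networks with $r$ sigmoid hidden units, and output weights of bounded absolute sum, approximate Barron's Fourier class in $L_2$ at the rate $r^{-1/2-1/(2d)}$. Chen and White (1999) stated the rate $r^{-1/2-\alpha/(d+1)}$, in the Sobolev norm of order $m$, for compactly supported activation functions with an $\alpha$-Hölder $m$th derivative. Their formula is most favorable in the Lipschitz case $\alpha=1$.

We determine how far this rate can be improved on a cube of dimension $d\ge2$, with the bound on the output weights held fixed. For $\alpha=1$, every such activation has exact rate $r^{-1/2-1/(2d)}$, so the stated rate fails. For each $\alpha<1$, the best such activation has exact rate $(r\log r)^{-1/2-1/d}$. Least squares with the activation we construct attains the minimax rate, without logarithmic loss, in Gaussian regression with i.i.d. uniform inputs.

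We also show that the $L_2$ approximation exponents of sigmoids of bounded variation fill exactly the interval $[\frac12+\frac1{2d},\frac12+\frac1d]$. Each exponent is realized by a continuous monotone sigmoid. Every exponent other than Makovoz's requires a singular continuous part.

## 1. Introduction

The convergence rate of an artificial neural network (ANN) sieve estimator depends on how well $r$ hidden units approximate the target function. The sieve usually bounds the absolute sum of the output weights, so the approximation must respect this bound. We ask how much the choice of activation function matters under that constraint.

Barron (1993) obtained the rate $r^{-1/2}$ for sigmoid activations and targets whose Fourier transform has a finite first absolute moment. Hornik, Stinchcombe, White and Auer (1994) extended it to derivatives and to non-sigmoid activations. Makovoz (1996) raised the exponent for sigmoids to $\frac12+\frac1{2d}$. Chen and White (1999), hereafter CW, stated the exponent $\frac12+\frac{\alpha}{d+1}$ under a Hölder condition of order $\alpha$, and based their estimation rates on it. We refer to the 1997 discussion paper version of CW throughout.

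In the other direction, counting arguments going back to Barron (1992) and Makovoz (1996) exclude exponents above $\frac12+\frac1d$; see also Klusowski and Barron (2018). Siegel and Xu (2024) proved Makovoz's exponent sharp for sigmoids of bounded variation on a larger target class, the symmetric convex hull of the half-space indicators. Their entropy argument does not apply to the Fourier class, whose entropy is smaller. On the Fourier class, Siegel and Xu (2022) attained $r^{-1/2-1/d}$ with the cosine, which has neither compact support nor bounded variation. For sigmoids, and for CW's activations, these results leave a gap between the two exponents.

We show that both ends of the gap are attained, and that the relevant distinction runs opposite to CW's formula. Absolutely continuous activations of bounded variation never beat Makovoz's rate. Suitable Hölder activations meet the counting bound, logarithm included, and so improve on the cosine rate. Distribution functions of Riesz products give monotone sigmoids with every exponent in between.

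Section 2 states the approximation results and treats the Cantor function as an example. Section 3 draws the consequences for sieve estimation, and Section 4 concludes. All proofs are in the Appendix.

## 2. Sharp Degree of Approximation Results

Let $d\ge2$ and $m\ge0$ be integers, and let $S=[-1,1]^d$ carry Lebesgue measure. Write $\|\cdot\|$ for the $L_2(S)$ norm and $\|\cdot\|_k$ for the $L_2$ Sobolev norm of order $k$. Put $l(a)=\max(|a|,1)$. Let $F^s$ consist of the real functions on $S$ of the form

$$f(x)=\int e^{ia\cdot x}\,d\mu(a),\qquad \int l(a)^s\,d|\mu|(a)\le1,$$

with $\mu$ a complex measure. Activations $\psi$ are bounded and measurable, and of class $C^m$ if $m\ge1$. The ANN class used by CW and its worst-case error are

$$G^m(\psi,B,r)=\Big\{\sum_{j=1}^r\beta_j\,l(a_j)^{-m}\psi(a_j\cdot x+b_j):\ a_j\in\mathbb R^d,\ b_j\in\mathbb R,\ \sum_j|\beta_j|\le B\Big\},$$

$$E_r^m(\psi,B)=\sup_{f\in F^{m+1}}\ \inf_{g\in G^m(\psi,B,r)}\|f-g\|_m .$$

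A *sigmoid* has limit $0$ at $-\infty$ and limit $1$ at $+\infty$. For $0<\alpha\le1$, let $H(\alpha)$ be the set of nonzero, compactly supported $\psi\in C^m$ for which $D^m\psi$ is $\alpha$-Hölder. These functions satisfy the hypotheses of CW's theorem 2.2, including their Assumption H. Below, $r\ge2$, and the positive constants $c,C$ do not depend on $r$.

**Theorem 2.1:** *Suppose that $D^m\psi$ has bounded variation on $\mathbb R$ and no singular continuous part. Then for every fixed $B$,*

$$E_r^m(\psi,B)\ge c\,r^{-1/2-1/(2d)}.$$

*If $\psi\in H(1)$, or if $m=0$ and $\psi$ is a sigmoid, then also $E_r^m(\psi,B)\le Cr^{-1/2-1/(2d)}$ for all sufficiently large $B$.*

The upper bound for sigmoids is Makovoz's. The lower bound covers all of $H(1)$, as well as the logistic and the unit step. For the logistic it persists, up to a power of $\log r$, when $B=O(\log r)$.

Since $H(1)\subset H(\alpha)$, CW's theorem 2.2 fails for every $\alpha>(d+1)/(2d)$. The difficulty lies in their Lemma A, which confines the input weights to a bounded set. Nevertheless, a rate better than theirs is available as soon as $\alpha<1$.

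**Theorem 2.2:** *(a) If $\psi\in H(\alpha)$ for some $\alpha$, or if $D^m\psi$ has bounded variation, then for every fixed $B$,*

$$E_r^m(\psi,B)\ge c\,(r\log r)^{-1/2-1/d}.$$

*(b) For each $d$, $m$ and $\alpha<1$ there are $\psi\in H(\alpha)$ and $B<\infty$ with the following property. For every $f\in F^{m+1}$, $0\le k\le m$ and $r$, some $g\in G^m(\psi,B,r)$ with $|a_j|\le1$ and $|b_j|\le C$ satisfies*

$$\|f-g\|_k\le C\,(r\log r)^{-1/2-(m+1-k)/d}.$$

*In particular, $E_r^m(\psi,B)\asymp(r\log r)^{-1/2-1/d}$.*

Part (a) is the classical counting bound, included to show that (b) is exact. In (b) we store a list of profiles in the activation, an idea of Maiorov and Pinkus (1999). Bounded weights and Hölder continuity limit the length of the list. We show that it can still be long enough for a typical unit to carry about $\log r$ Fourier coefficients.

Turning to sigmoids, define the *approximation exponent*

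$$e(\psi)=\sup\{e:\ E_r^0(\psi,B)=O(r^{-e})\text{ for some fixed }B\}.$$

**Theorem 2.3:** *The exponents of sigmoids of bounded variation form exactly the interval $[\frac12+\frac1{2d},\frac12+\frac1d]$. For each $\gamma\in[0,1]$ there is a nondecreasing sigmoid $\psi$, Hölder continuous of every order below one, such that for all $d\ge2$,*

$$e(\psi)=\frac12+\frac{1+\gamma}{2d}.$$

For $\gamma>0$, the measure $d\psi$ is a smooth bump times the Riesz (1918) product $\prod_t(1+\cos n_ty)$, with $n_{t+1}$ roughly $n_t^{1/\gamma}$. Its Fourier transform does not decay. As a result, a wave of frequency $R$ can be built from about $R^{1-\gamma}$ units, where a staircase would use about $R$. For $0<\gamma<1$ the matching lower bound is proved along a sequence of widths, as the definition of $e(\psi)$ requires.

**Example 2.4:** *The Cantor function.* Let $\psi$ be the distribution function of the middle-thirds Cantor measure, and let $\Delta=\log2/\log3$. Then

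$$\frac12+\frac{1+\Delta}{2(d+1)}\ \le\ e(\psi)\ \le\ \frac12+\frac{1+\Delta}{2(d-\Delta)}.$$

Since $d\Delta>1$, the Cantor function has a strictly larger exponent than the logistic in every dimension $d\ge2$. The left side is CW's exponent with $\alpha=(1+\Delta)/2$. It comes from their argument, which works here because bounded input weights suffice.

## 3. Convergence Rates for ANN Sieve Estimators

**Assumption 3.1:** *$Y_t=\theta_o(X_t)+\varepsilon_t$ for $t=1,\dots,n$, where the $X_t$ are uniform on $S$, the $\varepsilon_t$ are standard normal, and all are independent.*

**Theorem 3.1:** *Suppose Assumption 3.1 holds and put $s=m+1$. Let $\hat\theta_n$ be a measurable least squares estimator over the networks of Theorem 2.2(b), with the weight bounds given there and $r_n\asymp n^{d/(2d+2s)}/\log n$ units. Then*

$$\sup_{\theta_o\in F^s}\mathrm E\|\hat\theta_n-\theta_o\|^2\le C\,n^{-(d+2s)/(2d+2s)},$$

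*and no estimator has worst-case risk of smaller order.*

Ma and Yang (2026) obtain this rate, up to logarithmic factors, with deep ReLU networks. Here one hidden layer suffices, and the logarithm gained in Theorem 2.2 cancels the logarithm in the entropy of the sieve. For $m=0$ the root mean square rate is $n^{-(d+2)/(4d+4)}$. The best rate stated by CW for compactly supported activations is $(n/\log n)^{-(d+3)/(4d+8)}$.

That rate of CW is not attained uniformly by the sieve they prescribe. Take $m=0$, $\psi\in H(1)$, fixed $B$, and their width $r_n=O((n/\log n)^{(d+1)/(2d+4)})$. By Theorem 2.1, every estimator with values in this sieve has worst-case error over $F^1$ at least

$$c\,(n/\log n)^{-(d+2+1/d)/(4d+8)}.$$

This does not contradict their asymptotic normality results. Substituting the correct approximation exponent into their rate formula gives $(n/\log n)^{-(d+1)/(4d+2)}$, which is still $o(n^{-1/4})$.

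## 4. Conclusion

With bounded output weights, the best exponent in CW's Hölder class is $\frac12+\frac1d$ for $\alpha<1$, and drops to $\frac12+\frac1{2d}$ at $\alpha=1$. Monotone sigmoids realize these two values and all between them. Our constants depend on $d$, and we make no claim about unrestricted output weights or the cost of training. The exact exponent of the Cantor function remains open.

## 5. Appendix

We write $\hat h(\xi)=\int e^{-i\xi\cdot y}h(y)\,dy$ and call $\sum|\beta_j|$ the *weight* of a network. Two known facts are used repeatedly.

**(M)** (Makovoz, 1996, theorem 1.) Suppose a bounded subset of a Hilbert space is covered by $r$ sets of diameter at most $\varepsilon$. Let $f$ lie in the closure of the linear combinations of its elements with weight at most $B$. Then some such combination with $O(r)$ terms is within $CB\varepsilon r^{-1/2}$ of $f$.

**(N)** If $\phi$ has bounded variation, then $G^0(\phi,B,r)$ has an $\varepsilon$-net in $L_2(S)$ of log-cardinality at most $Cr\log(1/\varepsilon)$, for $\varepsilon\le\frac12$. The constant depends only on $d$, $B$, and bounds on $|\phi|$ and its variation. Indeed, monotone functions of affine forms have polynomial covering numbers (van der Vaart and Wellner, 1996, lemmas 2.6.15 and 2.6.18, theorem 2.6.7), and it remains to discretize $\beta$.

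The bound in (N) also holds for a fixed compactly supported Hölder $\phi$. Units with $|a|>\varepsilon^{-2}$ then have norm $O(\varepsilon)$, and the other nonzero units are covered by a parameter grid of polynomial size.

### Test functions

Our lower bounds use sheared variants of the ridgelets of Candès (1999). Write $x=(x_1,x')$ and fix the following objects:

- an even $\chi\ge0$ in $C_c^\infty((-1,1)^{d-1})$ with integral one;
- $A\ge1$ such that $\sum_{k\in\mathbb Z^{d-1}\setminus0}|\hat\chi(\xi Ak)|\le\frac12$ for all $\xi\ge1$;
- $\eta\ge0$ in $C_c^\infty((-2\pi,2\pi))$ with $\sum_{w\in\mathbb Z}\eta(y-2\pi w)=1/(2\pi)$, so that $\hat\eta(0)=1$ and $\hat\eta$ vanishes at the other integers.

Let $K\ge1$ and $R\ge R_0K$ be integers, where $R_0=R_0(d)$ is large. The integer indices $w,j$ and the index $k\in\mathbb Z^{d-1}$ range over

$$2\pi K(|w|+1)\le R/2,\qquad K\le j<2K,\qquad A|k|_1\le R/2.$$

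There are $\asymp R/K$ *windows* $w$, and $M\asymp KR^{d-1}$ pairs $(j,k)$. With $p=4d$ and $y_k=Rx_1+Ak\cdot x'$, put

$$q_{wj}(y)=\eta(y/K-2\pi w)\cos(jy/K),\qquad T_{wjk}(x)=\chi(x')\,q_{wj}^{(p)}(y_k).$$

The $T_{wjk}$ are uniformly bounded and supported in $S$. For signs $\sigma=(\sigma_{jk})$, define

$$f_\sigma=\frac1{MR}\sum_{j,k}\sigma_{jk}\cos(jy_k/K).$$

Its frequencies satisfy $R\le\omega_1\le|\omega|\le3R$. Hence $f_\sigma=\partial_1^mf$ for some $f\in3^{m+1}F^{m+1}$. Also, $\partial_1^m$ maps $G^m(\psi,B,r)$ into $G^0(\phi,B,r)$, where $\phi=D^m\psi$. To prove our lower bounds, it therefore suffices to bound the distance from some $f_\sigma$ to $G^0(\phi,B,r)$, for arbitrary $B\ge1$.

The constants in Lemmas A–C depend only on $d$.

**Lemma A:** *(a) $\sum_{w,j,k}\langle h,T_{wjk}\rangle^2\le C(K/R)\|h\|^2$ for all $h\in L_2(S)$.*

*(b) $\sigma_{jk}\langle f_\sigma,T_{wjk}\rangle\ge cR^{-d-1}$ for all $w,j,k$.*

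**Proof:** (a) Let $Q_k=\sum_{w,j}c_{wjk}q_{wj}$. Each $y$ lies in at most two windows. The Leibniz rule and Parseval's identity thus give $\int|Q_k^{(n)}|^2\le CK\sum_{w,j}c_{wjk}^2$ for $n\le p$. By Plancherel's theorem in $x_1$,

$$\Big\|\sum c_{wjk}T_{wjk}\Big\|^2=\frac1{2\pi R}\int|\xi|^{2p}\int\chi(x')^2\Big|\sum_k\hat Q_k(\xi)e^{i\xi Ak\cdot x'}\Big|^2dx'\,d\xi .$$

Covering the support of $\chi$ by period cubes bounds the inner integral by $C(1+|\xi|^{1-d})\sum_k|\hat Q_k(\xi)|^2$. The whole expression is therefore at most $C(K/R)\sum c_{wjk}^2$, and (a) follows by duality.

(b) Changing variables from $x_1$ to $y_k$ and integrating by parts gives

$$\langle\cos(j'y_{k'}/K),T_{wjk}\rangle=\frac K{2R}\,(j/K)^p\,\hat\chi\big(jA(k'-k)/K\big)\,1_{j=j'} .$$

By the choice of $A$, the quantity in (b) is at least $K/(4MR^2)$. □

Consider now a bounded ridge function $U=\rho(a\cdot x+b)$, with $a=(a_1,a')$. If $a_1=0$, it is orthogonal to every $T_{wjk}$. Otherwise put $\tilde\rho(y)=\rho(a_1y/R+b)$ and $v_k=Ra'/a_1-Ak$. Then

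$$\langle U,T_{wjk}\rangle=\frac1R\int\Phi_k\,q_{wj}^{(p)}\,dy,\qquad \Phi_k(y)=\int\tilde\rho(y+v_k\cdot x')\chi(x')\,dx'. \tag{5.1}$$

Each derivative of $\Phi_k$ may be placed on $\tilde\rho$. If $v_k\neq0$, it may instead be transferred to $\chi$ as the operator $-|v_k|^{-2}v_k\cdot\nabla$, which contributes a factor $O(1/|v_k|)$. The coefficient (5.1) vanishes whenever $\Phi_k$ is constant on the window.

Call $\rho$ a *ramp* if it is the distribution function of a uniform distribution on an interval, or of a point mass.

**Lemma B:** *Let $K=1$, let all signs be positive, and let $W,N\ge1$. Suppose that, almost everywhere on $S$,*

$$g=\text{const.}+\sum_{\nu\le N}\beta_\nu\rho_\nu(a_\nu\cdot x+b_\nu)+g_*,\qquad\sum|\beta_\nu|\le W.$$

*Each $\rho_\nu$ is either a ramp or a distribution function varying only on an interval of length $|a_\nu|/R$. The remainder $g_*$ is a finite sum of ridge functions, whose profiles have total variations summing to at most a small constant $c_*$. If $R^d\ge CW^dN$, then $\|f_\sigma-g\|\ge cR^{-(d+1)/2}$.*

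**Proof:** We drop the index $j$. If $\rho$ has variation $V$, then

$$\sum_w|\langle U,T_{wk}\rangle|\le CR^{-1}V(1+|v_k|)^{-d}. \tag{5.2}$$

To see this, integrate (5.1) by parts $n$ times. The left side is at most $C/R$ times the total mass of $D^n\Phi_k$, and we take $n=1$ and $n=d+1$. If $\rho$ is a ramp and $\tilde\rho$ varies over an interval of length $\ell>0$, then $D^2\tilde\rho$ has mass $2/\ell$. Taking $n=2$ and $n=d+2$ then gives (5.2) with $V=1/\ell$.

Let $1\le L\le R/2$. The sum of $(1+|v_k|)^{-d}$ over all $k$ is at most $C$, and its sum over $|v_k|>L$ is at most $C/L$. We claim that for each $U=\rho_\nu(a_\nu\cdot x+b_\nu)$ one can discard $O(L^d)$ pairs $(w,k)$ so that the remaining $|\langle U,T_{wk}\rangle|$ sum to at most $C/(LR)$.

The claim is immediate if $a_1=0$, if $\rho_\nu$ is a ramp with $\ell>L$, or if all $|v_k|>L$. Otherwise some $|v_k|\le L$, which forces $|a'|\le|a_1|$. For both types of profile, $\tilde\rho$ then varies only on an interval of length $2L$. There are $O(L^{d-1})$ indices $k$ with $|v_k|\le L$. For each of them, $\Phi_k$ is locally constant outside an interval of length $O(L)$, so only $O(L)$ windows have nonzero coefficients. Discarding these proves the claim.

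Take $L=C_1W$ with $C_1$ large. The hypothesis on $R$ ensures that $L\le R/2$ and that at most half of the $\asymp R^d$ pairs are discarded. On the remaining pairs, the coefficients of $f_\sigma$ sum to at least $c/R$ by Lemma A(b). Those of $g$ have absolute sum at most $C(W/L+c_*)/R\le c/(2R)$. By Cauchy–Schwarz, the squared coefficients of $f_\sigma-g$ sum to at least $cR^{-d-2}$. Apply Lemma A(a). □

**Lemma C:** *Let $\mathcal G,\mathcal N\subset L_2(S)$ with $\log(R|\mathcal N|)<M/8$. Suppose that for each $g\in\mathcal G$, at least half of the windows $w$ admit an $h\in\mathcal N$ with $\max_{j,k}|\langle g-h,T_{wjk}\rangle|\le R^{-d-2}$. Then some $f_\sigma$ has distance at least $c(KR^{d+1})^{-1/2}$ from $\mathcal G$.*

**Proof:** Choose the signs independently at random. For fixed $h$ and $w$, Hoeffding's inequality shows that $\sigma_{jk}\langle h,T_{wjk}\rangle\le0$ for at least $M/4$ pairs, except with probability at most $e^{-M/8}$. By the union bound, one choice of $\sigma$ has this property for all $h$ and $w$.

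For every $g\in\mathcal G$, Lemma A(b) now gives $|\langle f_\sigma-g,T_{wjk}\rangle|\ge cR^{-d-1}$ for at least one eighth of the $\asymp R^d$ triples. Apply Lemma A(a). □

### A frequency grid

Our constructions use a version of the pseudo-polar grid (Averbuch et al., 2008). For an integer $n\ge-1$ and $k\in\mathbb Z^{d-1}$, call

$$\{\xi\,(1,2^{-n}k):\ \xi\in\mathbb Z+\tfrac12,\ 2^{n-1}<\xi\le2^n\}$$

a *segment*, and let $\Lambda$ be the union of all segments. The set $\Lambda$ is $\frac12$-separated. Only $O(R^{d-1}\log R)$ segments meet the ball of radius $R\ge2$, since this requires $2^{n-1}<R$ and $|k|\le2R$. Part (a) below adapts the lattice expansion of Siegel and Xu (2022).

**Lemma D:** *(a) Every $f\in F^s$ equals $\operatorname{Re}\sum_{\omega\in\Lambda}c_\omega e^{i\omega\cdot x}$ on $S$, with $\sum l(\omega)^s|c_\omega|\le C$.*

*(b) For any family of frequencies with boundedly many members in each unit cube, $\|\sum c_\omega e^{i\omega\cdot x}\|_k^2\le C\sum l(\omega)^{2k}|c_\omega|^2$. Moving each frequency by at most $\varepsilon\le1$ changes the sum, in $\|\cdot\|_k$, by at most $C\varepsilon(\sum l(\omega)^{2k}|c_\omega|^2)^{1/2}$.*

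**Proof:** (a) Fix $\zeta\in C_c^\infty((-2,2))$ equal to one on $[-1,1]$. For $\frac12<h\le1$, any real $\theta$ and $|t|\le1$, expansion in Fourier series gives

$$e^{iat}=\frac h{2\pi}\sum_{\xi\in\theta+h\mathbb Z}\hat\zeta(\xi-a)e^{i\xi t}.$$

Apply this in $x_1$ with the grid $\mathbb Z+\frac12$. For each $\xi$ with $2^{n-1}<|\xi|\le2^n$, apply it in the other coordinates with the grid $2^{-n}|\xi|\mathbb Z$. This expands $e^{ia\cdot x}$ over $\Lambda\cup-\Lambda$, with coefficients decaying faster than any power of $1+|\omega-a|$. Integrate against $\mu$ and take real parts.

(b) Majorize $1_S$ by a smooth compactly supported function. The resulting Gram matrix has bounded absolute row sums, which gives the first bound for each derivative. For the second, apply the first under the integral in

$$e^{i\omega'\cdot x}-e^{i\omega\cdot x}=\int_0^1i(\omega'-\omega)\cdot x\;e^{i(\omega+t(\omega'-\omega))\cdot x}\,dt.\qquad □$$

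### Proofs of the main results

**Proof of Theorem 2.1:** Let $V$ be the variation of $\phi=D^m\psi$. Step functions are dense in $L_1(\mathbb R)$, and the jumps of $\phi$ are summable. So, apart from its values at jumps, $\phi$ is the sum of a constant, a combination of $J=J(B)$ ramps with weight at most $V+1$, and a remainder with variation at most $c_*/B$.

Lemma B therefore applies to every $g\in G^0(\phi,B,r)$, with $N=Jr$, $W=B(V+1)$ and $R\asymp W(Jr)^{1/d}$. The resulting lower bound is $c(B^dJr)^{-1/2-1/(2d)}$, with $c$ independent of $B$. For the logistic one may take $J=O(B^2)$, which also proves the remark following the theorem.

For the upper bound let $\psi\in H(1)$, and choose $\xi\ne0$ with $\hat\psi(\xi)\ne0$. As in Hornik et al. (1994),

$$e^{i\omega\cdot x}=\hat\psi(\xi)^{-1}\int\psi(\omega\cdot x/\xi-b)e^{i\xi b}\,db,$$

and on $S$ only $|b|\le Cl(\omega)$ contributes. Hence $F^{m+1}$ lies in the closure of the networks of weight at most $C$. By (M), it suffices to cover the units $l(a)^{-m}\psi(a\cdot x+b)$ by $O(\varepsilon^{-2d})$ sets of $\|\cdot\|_m$-diameter $O(\varepsilon)$.

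Units with $|a|>\varepsilon^{-2}$ have norm $O(\varepsilon)$, and those with $|a|\le1$ need $O(\varepsilon^{-d-1})$ sets. Consider $\lambda\le|a|\le2\lambda$ for dyadic $1\le\lambda\le\varepsilon^{-2}$, and put $h=\varepsilon\lambda^{1/2}$. Such a unit vanishes unless $|b|\le C\lambda$, and its support in $S$ has measure $O(1/\lambda)$.

Its derivatives of order at most $m$ change uniformly by $O(h)$ if $(a,b)$ is moved by $h$. Because $\psi$ has compact support, the same is true if $(a,b)$ is multiplied by a factor in $[1,1+h]$. Either change has norm $O(\varepsilon)$. Rescale $|a|$ to one of $O(1/h)$ values, and then round the direction and $b$ to one of $O((\lambda/h)^d)$ values. This uses $O(\lambda^{(d-1)/2}\varepsilon^{-d-1})$ sets, and the sum over $\lambda$ is $O(\varepsilon^{-2d})$. □

**Proof of Theorem 2.2:** (a) Take $R=\lceil C_1(r\log r)^{1/d}\rceil$ and $K=\lfloor R/R_0\rfloor$, so that $M\asymp R^d$. By (N), $G^0(\phi,B,r)$ has an $R^{-d-3}$-net of log-cardinality $O(r\log R)$. For large $C_1$, Lemma C applies and gives the bound $cR^{-(d+2)/2}$.

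(b) *The activation.* Choose $0<\delta<\frac14$ with $\delta+(m+\alpha)(1+6\delta)<m+1$. For $j\ge0$, let $\mathcal P_j$ consist of the functions

$$P(y)=\sum_{q\in Q}\cos\big((2^j+q\lambda)y\big)$$

and their sine analogues, where

$$\lambda\in2^{-\delta j}\mathbb Z\cap[0,2^{\delta j}],\qquad \emptyset\ne Q\subset\{0,\dots,W-1\},\qquad W\le2^{\delta j},\qquad\binom W{|Q|}\le2^{\delta j}.$$

Then $|\mathcal P_j|\le C2^{5\delta j}$ and $|P^{(n)}|\le C2^{(\delta+n)j}$ for $n\le m+1$. The list includes $\cos2^jy$ and $\sin2^jy$.

Put $\ell_j=2^{-6\delta j}$ and $\zeta_d(y)=\zeta(y/\sqrt d)$. Since $\sum_j|\mathcal P_j|\ell_j<\infty$, we can choose bounded centers $t_{jP}$ so that the terms of

$$\psi(t)=\sum_j\sum_{P\in\mathcal P_j}2^{-(m+1)j}\,(\zeta_dP)\big((t-t_{jP})/\ell_j\big)$$

have disjoint supports. A term of level $j$ has $C^{m,\alpha}$ norm $O(2^{(\delta+(m+\alpha)(1+6\delta)-m-1)j})$, which tends to zero. Hence $\psi\in H(\alpha)$. For $|a|\le1$, $x\in S$ and $P\in\mathcal P_j$,

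$$P(a\cdot x)=2^{(m+1)j}\,\psi(\ell_ja\cdot x+t_{jP}). \tag{5.3}$$

*Quantization.* By Lemma D(a), after splitting $f$ into four parts, we may assume $f=\sum c_\omega\cos(\omega\cdot x)$ with $c_\omega\ge0$. Sines are treated identically. Let $\Lambda_j=\{\omega\in\Lambda:2^{j-1}<l(\omega)\le2^j\}$ and $\nu=m+1-k$. For $\omega\in\Lambda_j$ put $b_\omega=2^{kj}c_\omega$, so that $\sum_j2^{\nu j}\sum_{\Lambda_j}b_\omega\le C$.

Let $J$ be a large integer, $N=2^{Jd}$ and $\tau=2^{-J(d+\nu)}$. Round each $b_\omega$ down to a multiple of $\tau$. Treating $j\le J$ and $j>J$ separately, Lemma D(b) bounds the squared error in $\|\cdot\|_k$ by

$$C\sum\min(b_\omega,\tau)^2\le CN\tau^2+C\tau2^{-\nu J}\le CN^{-1-2\nu/d}. \tag{5.4}$$

By binary expansion, the rounded function is

$$\sum_{j,u\ge0}2^{u-kj}\tau\sum_{\omega\in\Omega_{ju}}\cos(\omega\cdot x),\qquad\text{where }\ \Omega_{ju}\subset\Lambda_j,\quad\sum_{j,u}2^{\nu j+u}\tau|\Omega_{ju}|\le C. \tag{5.5}$$

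Put $t=|j-J|+u$. At most $2t+1$ pairs $(j,u)$ share a value of $t$, and

$$|\Omega_{ju}|\le CN\min\big(2^{d(j-J)},\,2^{-\nu(j-J)-u}\big)\le CN2^{-t/(m+3)}.$$

For $j<J$, the last step takes the geometric mean of the two bounds, with weights $(\nu+1)/(\nu+2)$ and $1/(\nu+2)$.

*Grouping.* Let $t_0=2(m+3)\log_2J$. The terms of (5.5) with $t>t_0$ number $O(N/J)$. So do those with $t\le t_0$ and $\omega_1<2^{(1-\delta)j}$, since $\Lambda_j$ has only $O(2^{(d-\delta)j})$ such points. Represent each of these terms exactly by one unit, using (5.3) with $a=2^{-j}\omega$.

For each $(j,u)$ with $t\le t_0$, set $W=2^{(d+1)t}J$ and $p_t=\lfloor c_1J/(t+1)\rfloor$. Cut the part of each segment lying in $\Lambda_j$ into blocks of $W$ consecutive points, the last possibly shorter. Divide the remaining members of $\Omega_{ju}$ in each block into groups of size $p_t$, the last possibly smaller. The number of groups is at most

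$$\frac{|\Omega_{ju}|}{p_t}+\frac{|\Lambda_j|}W+Cj2^{j(d-1)}\le\frac{CN}J\Big((t+1)2^{-t/(m+3)}+2^{-t}\Big)+J^CN^{1-1/d}.$$

Summing over $(j,u)$ gives $O(N/J)$ groups.

Let $\omega$ be the first member of a group, and put $y=2^{-j}\omega\cdot x$. The cosines of the group sum to $\sum_{q\in Q}\cos((2^j+q\lambda)y)$, where $Q\subset\{0,\dots,W-1\}$ and $\lambda=2^j/\omega_1\le2^{\delta j}$. For small $c_1$ and large $J$, we have $j\ge J/2$, $W\le J^C\le2^{\delta j}$, and

$$\binom W{|Q|}\le(eW/p_t)^{p_t}\le(C/c_1)^{c_1J}\le2^{\delta j},$$

where the last $C$ depends only on $d$. Once $\lambda$ is rounded down to a multiple of $2^{-\delta j}$, the group sum belongs to $\mathcal P_j$. By (5.3) it then costs one unit.

This rounding moves each frequency by at most $W2^{-\delta j}\le2^{-\delta J/4}$. Applying Lemma D(b) to each $(j,u)$, the total additional error is at most $2^{-\delta J/4}J^C\tau N^{1/2}=o(\tau N^{1/2})$, which is negligible beside (5.4).

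The network has $O(N/J)$ units, and its weight is bounded by (5.3) and (5.5). The largest $J$ permitted by $r$ units has $N\asymp r\log r$. The result follows from (5.4). □

**Proof of Theorem 2.3:** All exponents lie in the stated interval, by Makovoz's bound and Theorem 2.2(a). By Theorem 2.1, the logistic realizes $\gamma=0$. Let $0<\gamma\le1$.

*The sigmoid.* Put $n_1=4$, $n_{t+1}=\lceil(t+3)n_t^{1/\gamma}\rceil$, and

$$\psi_t(y)=\int_{-\infty}^y\eta(z)\prod_{u\le t}(1+\cos n_uz)\,dz.$$

The products are partial sums of a series $\sum_{n\in\Gamma}s_ne^{inz}$. Here $\Gamma$ is the set of finite sums $\sum\epsilon_un_u$ with $\epsilon_u\in\{0,\pm1\}$. These representations are unique, so $0<s_n\le1$, $s_0=1$ and $s_{n_t}=\frac12$. A sum with largest index $t$ has modulus at least $n_t/2$, and $3^t=n_t^{o(1)}$. Consequently

$$\#\{n\in\Gamma:|n|\le X\}=X^{o(1)},\qquad\sum_{n\in\Gamma,\,|n|>X}|n|^{-1}\le X^{-1+o(1)}. \tag{5.6}$$

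For $n\ne0$, the function $\int_{-\infty}^y\eta(z)e^{inz}dz$ is $O(1/|n|)$ and has bounded derivative. Its $\alpha$-Hölder norm is thus $O(|n|^{\alpha-1})$. By (5.6), $\psi_t$ converges uniformly to a function $\psi$ that is Hölder of every order below one. Each $\psi_t$, and hence $\psi$, is the distribution function of a probability measure on $[-2\pi,2\pi]$.

The Fourier transform of $d\psi$ is $\kappa(\xi)=\sum_ns_n\hat\eta(\xi-n)$. It satisfies $\kappa(n_t)=\frac12$, and $|\kappa|\ge\frac12$ on $[0,\frac16]$.

*Synthesis of one wave.* We avoid aliasing by choosing a prime modulus, a device familiar from sparse Fourier algorithms (Iwen, 2010). Fix $0<\delta<\gamma$, let $R$ be large, and put $X=R^{4d}$. Let $n_*$ be either $0$ or some $n_t\le X$.

Consider the nonzero integers within $R^{\delta/2}$ of $n-n_*$, for some $n\in\Gamma$ with $|n|\le X$. Together they have at most $R^{\delta/2+o(1)}$ prime factors. By Chebyshev's estimate, some prime $N\le R^\delta$ divides none of them. Thus $|n_*+zN-n|>R^{\delta/2}$ for all these $n$ and all integers $z\ne0$.

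Take $\xi=n_*$ if $n_*\neq0$, and any $\xi\in(0,\frac16]$ otherwise. Then

$$\sum_{z\ne0}\frac{|\kappa(\xi+zN)|}{|\xi+zN|}\le X^{-1/2}.$$

Indeed, the denominators exceed one because $0\in\Gamma$. The terms of $\kappa$ with $|n|\le X$ contribute less than any negative power of $R$, by the decay of $\hat\eta$. Each term with $|n|>X$ contributes $O(1/|n|)$, and (5.6) applies.

Poisson summation over $b\in(2\pi/N)\mathbb Z$ gives, as distributions,

$$\frac{2\pi}N\sum_be^{i\xi b}\,\psi'(y-b)=\sum_{z\in\mathbb Z}\kappa(\xi+zN)e^{i(\xi+zN)y}.$$

Integrating from $0$ to $y$, we obtain

$$\Big|e^{i\xi y}-1-\frac{2\pi i\xi}{N\kappa(\xi)}\sum_be^{i\xi b}\,[\psi(y-b)-\psi(-b)]\Big|\le4\xi R^{-2d}.$$

Put $y=a\cdot x$ with $|a|\ge1$, and $\omega=\xi a$. Only the terms with $|b|\le C|a|$ can be nonzero on $S$, and constants are multiples of the unit $\psi(2\pi)=1$. So $e^{i\omega\cdot x}$ is uniformly within $4|\omega|R^{-2d}$ of a complex combination of $O(R^\delta|a|)$ units, with weight $O(l(\omega))$. The set of units depends only on $a$ and $n_*$.

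*Upper bound on the error.* Expand $f\in F^1$ by Lemma D(a). For $|\omega|\le R$, use $n_*=0$ and $a=6R\omega/|\omega|$. Frequencies in the same segment share their units, so $O(R^{d+\delta}\log R)$ units suffice.

For $|\omega|>R$, discard the terms with $|c_\omega|\le\tau=R^{-d-\gamma}$. By Lemma D(b), this costs squared error $O(\tau/R)$. The retained frequencies satisfy $\sum|\omega|\le C/\tau\le X$. For each of them take $\xi=n_t$, where $n_t\le|\omega|<n_{t+1}$. Since $n_t\ge n_{t+1}^{\gamma-\delta}$ for large $t$, we have $|a|\le|\omega|R^{\delta-\gamma}$. These terms need $O(R^{d+2\delta})$ units in all.

Taking real parts, we get a network of bounded weight with $O(R^{d+2\delta})$ units and error $O(R^{-(d+1+\gamma)/2})$. Letting $\delta\to0$ gives $e(\psi)\ge(d+1+\gamma)/(2d)$. This settles the case $\gamma=1$.

*Lower bound on the error.* Let $\gamma<1$, and fix $\delta>0$ with $\gamma+2\delta<1$. For large $t$, use the test functions with

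$$R=\lfloor n_{t+1}^{1-\delta}\rfloor,\qquad K=\lceil n_{t+1}^{\gamma+\delta}\rceil,$$

and put $r=\lfloor R^{d-\delta}\rfloor$ and $M'=\lceil MR^{-\delta/2}\rceil$. By construction and (5.6),

$$n_t/K\le R^{-\delta},\qquad\|\psi_t^{(n)}\|_\infty\le C_nn_t^n,\qquad\|\psi-\psi_t\|_\infty\le R^{-1-\delta/2}.$$

Split $g\in G^0(\psi,B,r)$ as $g_0+g_1$, with activations $\psi_t$ and $\psi-\psi_t$. Apply (M) with the trivial cover. It replaces $g_1$ by a network $\tilde g_1$ of $O(M')$ units and weight at most $B$, with

$$\|g_1-\tilde g_1\|\le CR^{-1-\delta/4}M^{-1/2}=o\big((KR^{d+1})^{-1/2}\big). \tag{5.7}$$

Consider a unit of $g_0$ with $a_1\neq0$, in the notation of (5.1). If $|a_1|\le R/K$ or $|v_k|\ge K$, then $\|\Phi_k^{(n)}\|_\infty\le C_nR^{-\delta n}$ for all $n$. Its coefficient equals

$$R^{-1}\int\Phi_k^{(p)}(y)\,\eta(y/K-2\pi w)\cos(jy/K)\,dy.$$

Since $j/K\ge1$, repeated integration by parts shows that this is $O(R^{-d-3})$. In the remaining case, $\Phi_k$ is locally constant beyond distance $CK$ from $-bR/a_1$, a point that does not depend on $k$. Hence each unit has $O(1)$ *active* windows, outside which all its coefficients are $O(R^{-d-3})$.

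It follows that at least half of the windows have at most $CrK/R\le M'$ active units. In such a window, the coefficients of $g_0+\tilde g_1$ agree, up to $O(R^{-d-3})$, with those of a member of

$$G^0(\psi_t,B,M')+G^0(\psi-\psi_t,B,CM').$$

By (N), this class has an $R^{-d-3}$-net of log-cardinality $O(M'\log R)=o(M)$, with constants independent of $t$. Lemma C applies to the class of all $g_0+\tilde g_1$. Together with (5.7), it gives $E_r^0(\psi,B)\ge c(KR^{d+1})^{-1/2}$ for every fixed $B$ and all large $t$. Therefore

$$e(\psi)\le\frac{d+1+(\gamma+\delta)/(1-\delta)}{2(d-\delta)}.$$

Let $\delta\to0$. □

**Proof for Example 2.4:** The Fourier transform $\kappa$ of the Cantor measure satisfies $|\kappa(\xi)|=\prod_{u\ge1}|\cos(\xi/3^u)|$. Hence $|\kappa(2\pi3^t)|=|\kappa(2\pi)|>0$ for all integers $t\ge0$. Write each $\omega\in\Lambda$ as $\xi a$, with $\xi=2\pi3^t$ and $1/(4\pi)\le|a|\le1$. By Fubini's theorem,

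$$e^{i\omega\cdot x}=1+\frac{i\xi}{\kappa(\xi)}\int e^{i\xi b}\,[\psi(a\cdot x-b)-\psi(-b)]\,db,$$

and only $|b|\le1+\sqrt d$ contributes on $S$. By Lemma D(a), $F^1$ lies in the closure of the bounded-weight combinations of these units and the constant.

Two such units at parameter distance $h$ differ by $O(h^\Delta)$ uniformly, and by $O(h)$ in $L_1(S)$. They therefore differ by $O(h^{(1+\Delta)/2})$ in $L_2(S)$. Applying (M) with $h\asymp r^{-1/(d+1)}$ gives the left inequality.

For the right inequality, choose a small $\lambda>0$. A unit with $|a|\le\lambda$ agrees on $S$ with a ridge function of variation $O(\lambda^\Delta)\le c_*/B$. These units form $g_*$ in Lemma B. For the other units, write $\psi$ as the average of $2^t$ distribution functions, each varying on an interval of length $3^{-t}\le\lambda/R$, with $2^t\le CR^\Delta$. Lemma B applies with $N=CrR^\Delta$ and $R\asymp r^{1/(d-\Delta)}$. It gives $E_r^0(\psi,B)\ge cr^{-(d+1)/(2(d-\Delta))}$. □

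**Proof of Theorem 3.1:** Suppose a class $\mathcal G$ and the target are uniformly bounded, and $\mathcal G$ has a $1/n$-net of size $N_n\geq3$ in the supremum norm. Under Assumption 3.1, lemma 4 of Schmidt-Hieber (2020) gives, for least squares over $\mathcal G$,

$$\mathrm E\|\hat\theta_n-\theta_o\|^2\le C\Big(\inf_{g\in\mathcal G}\|g-\theta_o\|^2+\frac{\log N_n}n\Big).$$

Our sieve has bounded parameters and a Hölder activation, so $\log N_n\le Cr_n\log n$. By Theorem 2.2(b) with $k=0$, the infimum is $O((r_n\log r_n)^{-1-2s/d})$. Both terms have the asserted order.

The lower bound is standard. Let $R=\lceil n^{1/(2d+2s)}\rceil$. The functions $cR^{-d-s}\sum_{z\in\{1,\dots,R\}^d}\pm\cos(\pi z\cdot x)$ lie in $F^s$, and their terms are orthogonal on $S$. Changing one sign gives Kullback–Leibler divergence $O(nR^{-2d-2s})=O(1)$. Assouad's lemma (Tsybakov, 2009, theorem 2.12) then bounds the minimax risk below by $cR^{-d-2s}$. □
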